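\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[algo2e,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ba}{\boldsymbol a}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\bth}{\boldsymbol\theta}
\allowdisplaybreaks

\title{Every Restless Hidden Markov Bandit Is Learnable:\\
The Minimax Regret Is $T^{1-S^{-\Theta(1)}}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study bandits whose rewards are driven by a hidden Markov chain with $S$
states. The model is unknown, and regret is measured against the best
history-dependent policy that knows it. Existing guarantees need the chain to
mix and the rewards to identify the states. We show that neither is necessary.
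A single algorithm has regret $O(T^{1-c/(S^3\log^2S)})$, uniformly over all
transition matrices and all reward distributions on a finite alphabet. The same
exponent holds for linear rewards with additive Gaussian noise, with a constant
that is polynomial in the dimension and independent of the number of extreme
points of the action set. We also show that the exponent must tend to one. There
are stationary ergodic models with $m^{3+o(1)}$ states in which a single unknown
bit forces regret $\Omega(T^{1-1/m})$. Hence the minimax regret is
$T^{1-S^{-\Theta(1)}}$, and neither $\sqrt T$ nor $T^{2/3}$ is attainable in
general. The main step is a bound on the value of knowing the initial state that
depends only on $S$ and the horizon.
\end{abstract}

\section{Introduction}
\subsection{Preliminaries}
Let $(s_t)$ be a Markov chain on $S$ states that a decision maker can neither see
nor influence. At each time the decision maker acts and observes a random reward,
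whose distribution depends on the action and on $s_t$. This is the
\emph{restless hidden Markov bandit}. Yemini, Leshem and Somekh-Baruch \cite{YLS}
studied a linear version, in which the decision consists of an arm
$b_t\in\mathcal B$ and a vector $\ba_t\in\mathcal A\subset\mathbb R^N$, and the
reward is
\begin{equation}\label{eq:linear}
y_t=\langle\ba_t,\bth(b_t,s_t)\rangle+\eta_t .
\end{equation}
They obtained logarithmic regret when there is no noise $\eta_t$, the chain is
ergodic, and the random vectors $\bth(b,s)$ take values in known finite sets that
are disjoint for different $s$. Under these conditions the state can be decoded
from the reward. To accommodate noise, they suggest assuming that the previous
state is revealed.

This leaves open what can be learned when the state stays hidden. In the cognitive
radio application of \cite{YLS}, measured rates are noisy and different modes of
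the primary user can produce the same rates. Moreover, the traffic changes on the
time scales of packets, sessions and days, so no useful bound on the mixing time
may be available. We ask whether one can compete with the optimal policy when
nothing is known about the chain except its number of states, and at what rate.

\subsection{Discussion}
The closest model is the regime switching bandit of Zhou, Xiong, Chen and Gao
\cite{Zhou}. They prove regret $O(T^{2/3}\sqrt{\log T})$ against the optimal
policy, provided that the transition matrix is invertible with positive entries
and the matrix of mean rewards has full row rank. Xiong et al.\ \cite{Xiong}
extend this to partially observed Markov decision processes (POMDPs) and ask
whether the right exponent is $1/2$ or $2/3$. Russo, Metelli and Restelli obtain
$\tilde O(\sqrt T)$ under observability and ergodicity assumptions, first with a
known observation model \cite{RussoA} and then with an unknown one \cite{RussoB}.
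These bounds depend on quantities such as singular values and minimal transition
probabilities, and they give no guarantee when those quantities vanish. The same
is true of the bounds for weakly revealing episodic POMDPs \cite{Liu}.

Restless bandits with independent arms are a special case of our model, on the
product state space. For them, square-root regret is known when the state of the
played arm is observed, with constants that depend on the mixing times
\cite{Ortner}. A Bayesian square-root bound for unobserved states is given, under
further assumptions, in \cite{Jiang}. Other work uses weaker benchmarks, such as
memoryless policies \cite{Aziz} or fixed arms \cite{Hira}.

At the other extreme, Feige, Koren and Tennenholtz \cite{FKT} consider arbitrary
reward sequences and finitely many finite-state reference policies. They prove an
upper bound of order $T\log\log T/\log^{1/4}T$ and a lower bound of order
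$T/\log^{3/2}T$, so no rate $T^{1-\gamma}$ is possible in their setting. Their
work identifies the difficulty that we face: after deviating from a policy, one
may no longer know what that policy would have done. We take from it the idea of
guessing a state and guessing again when the rewards are poor. The stay-or-move
game in our lower bound is a many-level relative of their hidden bandit.

Even planning is problematic without assumptions. The long-run value of a finite
POMDP exists \cite{RSV}, but no algorithm can approximate it in general
\cite{MHC}. A uniform guarantee must therefore use features that distinguish
bandits from POMDPs. We use two: the actions do not move the chain, and the
rewards are observed.

\textit{Contributions:} First, we prove that knowing the initial state is worth at
most $O(S\,n^{1-c/(S^2\log^2S)})$ over $n$ steps, in every hidden Markov bandit
(Theorem~\ref{thm:price}). This takes the place of the bounded bias span used in
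earlier analyses. Second, we give an algorithm with regret
$O(T^{1-c/(S^3\log^2S)})$ that needs no mixing, rank, separation or observability
condition (Theorem~\ref{thm:upper}). It covers the noisy model \eqref{eq:linear}
with unknown vectors $\bth$. Third, we prove that no exponent below one works for
all $S$ (Theorem~\ref{thm:lower}). To our knowledge, these are the first uniform
polynomial regret bound against the optimal policy for this model, and the first
proof that its exponent tends to one.

\section{Model Formulation}
Let $\mathcal S$ be a set of $S\ge2$ states. Let $\mathcal U$ and $\mathcal Y$ be
standard Borel spaces of actions and observations, and let
$r:\mathcal U\times\mathcal Y\to[0,1]$ be a known reward function. A \emph{model}
is a pair $(P,Q)$, where $P$ is an arbitrary stochastic matrix on $\mathcal S$ and
$Q(\cdot|s,u)$ is a probability kernel on $\mathcal Y$.

The first state has an arbitrary distribution $\nu$. At time $t$ the decision
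maker chooses $u_t$, observes $y_t\sim Q(\cdot|s_t,u_t)$ and earns
$r_t=r(u_t,y_t)$. Independently, the next state is drawn from $P(s_t,\cdot)$.
A \emph{policy} chooses $u_t$ from the earlier actions and observations and from
private randomness. Write
\[
\Gamma_n=\sum_{t=1}^n r_t,\qquad V_n^\pi(s)=\E_s^\pi\Gamma_n,\qquad
V_n(s)=\sup_\pi V_n^\pi(s),
\]
where the subscript $s$ means $s_1=s$. Both $V_n^\pi$ and $V_n$ are extended
linearly to measures on $\mathcal S$. Thus $V_n(\nu)=\sum_s\nu(s)V_n(s)$ is the
value of an oracle that knows the model and is told $s_1$.

\begin{definition}[Regret]
The regret and the weak regret of a policy $\pi$ are
\[
R(T)=V_T(\nu)-V_T^\pi(\nu),\qquad
R^-(T)=\sup_{\pi'}V_T^{\pi'}(\nu)-V_T^\pi(\nu).
\]
\end{definition}
The oracle in $R^-$ knows the model but not $s_1$, so $R^-(T)\le R(T)$. We prove
the upper bound for $R$ and the lower bound for $R^-$.

\begin{definition}[The Price of the Initial State]
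For a given model, $G(n)=\inf_\pi\max_s\,[V_n(s)-V_n^\pi(s)]$.
\end{definition}

The learner knows $S$, $T$ and a family $\mathcal Q$ containing $Q$. The next
definition treats finite alphabets and the linear model together. We write
$Q(\phi|s,u)=\int\phi(y)Q(dy|s,u)$.

\begin{definition}[The Size of a Family]\label{def:size}
A family $\mathcal Q$ has size at most $D$, for an integer $D\ge2$, if the
following hold.
\begin{itemize}
\item[(A1)] For each $\delta\in(0,1)$, $\mathcal Q$ has a $\delta$-net with at
most $(D/\delta)^D$ elements for the distance
$\sup_{s,u}\|Q(\cdot|s,u)-Q'(\cdot|s,u)\|_{\rm TV}$.
\item[(A2)] There are $D$ \emph{probes} $(u^j,\phi_j)$, with $u^j\in\mathcal U$
and $Q(\phi_j^2|s,u^j)\le1$ for all $Q\in\mathcal Q$ and $s$, with the following
property. For all $Q,Q'\in\mathcal Q$, $u\in\mathcal U$ and measurable
$\phi:\mathcal Y\to[-1,1]$, there are numbers $c_j$ with $\sum_j|c_j|\le D$ and
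\[
\tilde Q(\phi|s,u)=\sum_jc_j\,\tilde Q(\phi_j|s,u^j)
\quad\text{for all }s\in\mathcal S\text{ and }\tilde Q\in\{Q,Q'\}.
\]
\end{itemize}
\end{definition}
For finite $\mathcal U$ and $\mathcal Y$ this is no restriction: the family of
\emph{all} kernels has size at most $S|\mathcal U||\mathcal Y|$. A grid gives
(A1), and the indicators of the observations under each action give (A2).

\textit{Notation:} Logarithms are natural. The letters $C,C_1,C_2$ denote absolute
constants, and $C$ may change from line to line. For a state or set of states
$\mathcal C$, let $H_{\mathcal C}=\min\{k\ge0:s_{1+k}\in\mathcal C\}$.

\section{Learning the Hidden Markov Bandit without State Recovery}
\subsection{The Motivation for Algorithm \ref{alg}}
Algorithm~\ref{alg} divides time into blocks and starts a fresh policy in each
block. The following lemma bounds the cost of these restarts in terms of $G$.

\begin{lemma}\label{lem:sub}
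For all $n,k\ge1$ we have $V_{n+k}\le V_n+P^nV_k$ and $G(k)/k\le G(n)/n+n/k$.
\end{lemma}
\begin{proof}
Condition on everything that happened in the first $n$ steps and on $s_{n+1}$.
What remains of a policy is a policy started at $s_{n+1}$, so it earns at most
$V_k(s_{n+1})$ in the next $k$ steps. The law of $s_{n+1}$ does not depend on the
policy, which gives the first claim. Iterating,
$V_k\le n+\sum_{0\le i<\lfloor k/n\rfloor}P^{in}V_n$. Restarting $\pi$ every $n$
steps earns at least $\sum_{0\le i<\lfloor k/n\rfloor}P^{in}V_n^\pi$, which gives
the second claim.
\end{proof}

Fast mixing of $P$ does not make the initial state irrelevant. The observations
may allow a player who knows $s_t$ to follow the state forever, while telling
almost nothing to a player who does not. Section~\ref{sec:lower} is built on this
effect. Nevertheless, $G$ obeys a universal bound.

\begin{theorem}\label{thm:price}
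For every model with $S$ states and every $\epsilon\in(0,1/2]$,
\[
G(n)\le\epsilon n\qquad\text{for all }n\ge(S/\epsilon)^{C_1S^2\log^2S}.
\]
\end{theorem}

Theorem~\ref{thm:price} places no condition on $Q$. It shows that one block policy
is nearly optimal from all states at once. The learner has to find such a policy.

\subsection{Estimation of the Values of Policies}
The parameters need not be identifiable, so we estimate values of policies
instead. For each probe let $M_j=\operatorname{diag}(Q(\phi_j|\cdot,u^j))P$. For a
word $w=(j_1,\dots,j_k)$ let $M_w=M_{j_1}\cdots M_{j_k}$, with $M_w=I$ for the
empty word. If the actions $u^{j_1},\dots,u^{j_k}$ are played from state $s$, then
the statistic
\begin{equation}\label{eq:stat}
\Psi=\phi_{j_1}(y_1)\cdots\phi_{j_k}(y_k)
\quad\text{satisfies}\quad \E_s\Psi=(M_w\one)(s),\quad \E_s\Psi^2\le1,
\end{equation}
because the observations are independent given the states. Let $\mathcal W$ be the
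set of words of length at most $\ell=2S(4S+3)$. For a nonnegative measure $\mu$ of
mass at most one, call $(\mu M_w\one)_{w\in\mathcal W}$ the \emph{moment vector}
of the triple $(P,Q,\mu)$.

\begin{lemma}\label{lem:words}
Let $L\ge1$, $\zeta\in(0,1]$ and $\delta=\big(\zeta/(20LS^2D^2)\big)^{4S+2}$.
Suppose that $Q,Q'\in\mathcal Q$ and that the moment vectors of $(P,Q,\mu)$ and
$(P',Q',\mu')$ differ by at most $\delta$ in each coordinate. Then for every
policy $\pi$, the value $V_L^\pi(\mu)$ in the first model and the value
$V_L^\pi(\mu')$ in the second differ by at most $\zeta L$.
\end{lemma}
This is a quantitative form of the classical fact that short words determine a
hidden Markov process \cite{Gilbert,Paz}. It is proved in
Appendix~\ref{app:words}.

We now specify the algorithm for an accuracy $\epsilon\in(0,1/2]$. Let $L$ be the
least integer that is at least $\ell$ and at least $(S/\epsilon)^{C_1S^2\log^2S}$.
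Take an $(\epsilon/L)$-net of $\mathcal Q$, and a grid of at most
$(2SL/\epsilon)^{S^2}$ stochastic matrices that approximates every $P$, row by
row, within $\epsilon/L$ in total variation. For each of the resulting models, use
Theorem~\ref{thm:price} to choose a policy with $V_L^\pi\ge V_L-2\epsilon L$ at
every state of that model. Let $\Pi$ be the set of these policies, and put
\[
\lambda=\epsilon^{-1}(S^2+D)\log(2SDL/\epsilon)\ge\epsilon^{-1}\log|\Pi|,
\qquad \zeta=\epsilon/\lambda .
\]
Take $\delta$ from Lemma~\ref{lem:words}. Finally, fix a finite list of triples
whose moment vectors are $\delta/3$-dense, in the maximum norm, among all moment
vectors.

\begin{algorithm2e}[ht]
\caption{}\label{alg}
Set $B=\lfloor T/L\rfloor$ and $\hat m(w)=0$ for all $w\in\mathcal W$\;
\For{block $i=1,\dots,B$, of length $L$}{
Find the listed triple $(P',Q',\mu')$ whose moment vector is closest to $\hat m$
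in the maximum norm\;
For $\pi\in\Pi$ set $\hat p_i(\pi)\propto\exp(\lambda V_L^\pi(\mu')/L)$, with the
value computed in $(P',Q')$\;
With probability $1-\epsilon$, draw $\pi\sim\hat p_i$ and run it from an empty
history\;
Otherwise, draw $w$ uniformly from $\mathcal W$, play its actions, add
$|\mathcal W|\Psi/(\epsilon B)$ to $\hat m(w)$, and finish the block arbitrarily\;
}
Play arbitrarily in the last $T-BL$ steps\;
\end{algorithm2e}

Passing estimated signal statistics to exponential weights is a standard device in
prediction with imperfect monitoring; see \cite{LMS}.

\subsection{Main Theorems: Upper and Lower Bounds on the Regret}
\begin{theorem}\label{thm:upper}
Let $\mathcal Q$ have size at most $D$, and let $\gamma=1/(C_2S^3\log^2S)$. With
$\epsilon$ chosen from $S$, $D$ and $T$, Algorithm~\ref{alg} satisfies
\[
R(T)\le13\,S\,D^{1/S}\,T^{1-\gamma}
\]
for every stochastic matrix $P$, every $Q\in\mathcal Q$ and every initial
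distribution $\nu$.
\end{theorem}

The chain may be reducible or periodic, and it may mix arbitrarily slowly.
Appendix~\ref{app:linear} deduces the following for the model of \cite{YLS} with
noise.

\begin{corollary}\label{cor:linear}
In \eqref{eq:linear}, let $\mathcal B$ be finite and let $\mathcal A$ be compact
and convex with nonempty interior. Let the $\eta_t$ be independent
$\mathcal N(0,\sigma^2)$ variables with known $\sigma\in(0,1]$. Suppose that
$\bth(b,s)$ is drawn afresh at each time from an unknown distribution on at most
$k_\theta$ unknown points, each with
$\max_{\ba\in\mathcal A}|\langle\ba,\bth\rangle|\le1$. Then for $T\ge2$ there is an
algorithm that, for all such distributions and all $P$ and $\nu$, has regret at
most
\[
(2|\mathcal B|NSk_\theta/\sigma)^{Ck_\theta}\;T^{1-\gamma}\sqrt{\log T}.
\]
\end{corollary}

\begin{theorem}\label{thm:lower}
For each $m\ge2$ there are $S=m^{3+o(1)}$ states, $m^{1+o(1)}$ arms, a finite set
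of reward values in $[0,1]$, and a constant $c_m>0$ with the following property.
For every sufficiently large $T$ there are two models, in which the reward is the
only observation, such that every policy has
\[
R^-(T)\ge c_mT^{1-1/m}
\]
in at least one of them. The two models have the same irreducible and aperiodic
transition matrix, and both start from its stationary distribution.
\end{theorem}

Let $\gamma^*(S)$ be the supremum of the numbers $g$ such that, for all finite
$\mathcal U$ and $\mathcal Y$ and all $r$, the minimax regret over models with at
most $S$ states is $O(T^{1-g})$. For either notion of regret, the two theorems
give
\begin{equation}\label{eq:exponent}
S^{-3-o(1)}\le\gamma^*(S)\le S^{-1/3+o(1)}.
\end{equation}

\section{Proof of Theorem \ref{thm:price}}
We first treat chains in which one state is reached quickly from everywhere.

\begin{proposition}\label{prop:one}
Suppose that there are a state $x$ and an integer $\tau\ge1$ with
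$\E_sH_x\le\tau$ for all $s$. Then, for $\epsilon\in(0,1/2]$, we have
$G(n)\le\epsilon n$ for all $n\ge\tau(S/\epsilon)^{CS\log^2S}$.
\end{proposition}

The proof uses the exponential criterion of risk-sensitive control \cite{HM}. Put
\[
Z_n(\beta,s)=\sup_\pi\E_s^\pi e^{\beta\Gamma_n},\qquad
Z_n(\beta)=\max_sZ_n(\beta,s),\qquad
f(\beta)=\lim_{n\to\infty}\frac{\log Z_n(\beta)}{\beta n}.
\]
The conditioning in Lemma~\ref{lem:sub} shows that $Z_n(\beta)$ is
submultiplicative in $n$. Hence the limit exists and equals the infimum. The
function $f$ takes values in $[0,1]$ and is nondecreasing, by Jensen's inequality.
Write $f(0)=\lim_{\beta\downarrow0}f(\beta)$.

There are three steps. Under the exponential criterion, guessing the state costs
only a constant factor. Where $f$ is nearly flat, a stop-loss rule turns
exponential value into ordinary expected reward. Since expected reward cannot grow
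faster than $f(0)$ per step, $f$ must then approach $f(0)$ at a polynomial rate.
Throughout the three steps we assume the hypothesis of
Proposition~\ref{prop:one} and set
\[
\kappa=2S,\qquad\beta_0=\frac1{100\tau},\qquad b=\log(4\kappa^2),\qquad
A=100\kappa(b+1).
\]

\subsection{Guessing the State}
\begin{lemma}\label{lem:guess}
For $0<\beta\le\beta_0$ and each $n$, there is a policy with
$\E_s^\pi e^{\beta\Gamma_n}\ge Z_n(\beta)/\kappa$ for all $s$. Consequently,
\begin{equation}\label{eq:Z}
e^{\beta nf(\beta)}\le Z_n(\beta)\le\kappa e^{\beta nf(\beta)},\qquad
V_n(s)\le nf(\beta)+\frac{\log\kappa}{\beta}.
\end{equation}
\end{lemma}
\begin{proof}
Let $w=8\tau$, $\bar P=w^{-1}\sum_{k=0}^{w-1}P^k$ and
$h=Z_n(\beta,\cdot)/Z_n(\beta)$, so that $0\le h\le1$. The sum of $h(s_t)$ over
the first $w$ times differs by at most $H_x$ from its sum over the $w$ times that
start at the first visit to $x$. By the strong Markov property,
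$|\bar Ph(s)-\bar Ph(x)|\le\tau/w=1/8$ for all $s$.

Since $\Gamma_n\le k+(\Gamma_{n+k}-\Gamma_k)$, we have $h\le e^{\beta k}P^kh$.
Thus $\bar Ph\ge e^{-\beta w}$ at a state where $h=1$, and therefore
$\bar Ph\ge e^{-\beta w}-1/4$ at every state.

Draw $k$ uniformly from $\{0,\dots,w-1\}$ and a guess $s'$ uniformly from
$\mathcal S$. Play arbitrarily for $k$ steps, and then follow a policy that
attains at least $0.9Z_n(\beta,s')$ from $s'$. We use
$\Gamma_n\ge(\Gamma_{n+k}-\Gamma_k)-k$ and keep only the event $s'=s_{k+1}$. As
$\beta w\le0.08$, this gives
\[
\E_s^\pi e^{\beta\Gamma_n}\ge\frac{0.9}{S}\,e^{-\beta w}
\big(e^{-\beta w}-\tfrac14\big)Z_n(\beta)\ge\frac{Z_n(\beta)}{\kappa}.
\]
Repeating the first $n$ steps of this policy $j$ times shows that
$Z_{jn}(\beta)\ge(Z_n(\beta)/\kappa)^j$. Letting $j\to\infty$ gives the upper
bound on $Z_n$. The lower bound holds because $f$ is an infimum, and the bound on
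$V_n$ follows from Jensen's inequality.
\end{proof}

\subsection{A Stop-Loss Policy}
\begin{lemma}\label{lem:stop}
Let $0<\kappa\beta\le\beta_0$, and let $\Delta\in(0,1]$ satisfy
$\Delta\ge f(\kappa\beta)-f(\beta)$. There is a policy such that, for all $s$ and
$T$,
\[
V_T^\pi(s)\ge T\big(f(\beta)-A\Delta\big)-\frac2{\beta\Delta}.
\]
\end{lemma}
\begin{proof}
Let $c=f(\beta)-A\Delta$. We may assume $c>0$. Put
$n=\lceil1/(\beta\Delta)\rceil$, so that $1\le\beta n\Delta\le2$, and put
$a=\beta nA\Delta\ge A$. Run the policy of Lemma~\ref{lem:guess} from any state,
and let $X_t=\beta(\Gamma_t-ct)$. By that lemma,
\begin{equation}\label{eq:moments}
\E e^{X_n}\ge e^a/\kappa,\qquad
\E e^{\kappa X_n}\le\kappa e^{\kappa\beta n(f(\kappa\beta)-c)}
\le\kappa e^{\kappa(a+2)}.
\end{equation}
Also, by \eqref{eq:Z}, the conditional expectation of $e^{X_n-X_t}$ given the
first $t$ steps is at most $\kappa e^a$.

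Let $E$ be the event that $X_t>-b$ for all $t\le n$ and $X_n\ge a-b$. Conditioning
at the first time with $X_t\le-b$ shows that the paths with such a time contribute
at most $e^{-b}\kappa e^a=e^a/(4\kappa)$ to $\E e^{X_n}$. The paths with
$X_n<a-b$ contribute at most $e^{a-b}\le e^a/(4\kappa)$. By \eqref{eq:moments} and
H\"older's inequality,
\[
\frac{e^a}{2\kappa}\le\E[e^{X_n};E]\le
\kappa^{1/\kappa}e^{a+2}\Pr(E)^{1-1/\kappa}.
\]
Since $\kappa\ge4$, it follows that
$1/\Pr(E)\le(2e^2)^{4/3}\kappa^{1+2/(\kappa-1)}\le100\kappa$.

A \emph{trial} runs this policy until the time $\vartheta$, defined as the first
$t$ with $X_t\le-b$, or $n$ if there is no such $t\le n$. The decision maker can
do this because the rewards are observed. We always have $X_\vartheta\ge-b-1$, and
on $E$ we have $X_\vartheta\ge a-b$. Thus, from every starting state,
\[
\E X_\vartheta\ge-b-1+\frac{a}{100\kappa}\ge0 .
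\]
Now run trials one after another. Let $T'$ be the end of the first trial that ends
at or after time $T$. At most $T$ trials are involved, and whether a trial is one
of them is known when it starts. Hence $\E[\Gamma_{T'}-cT']\ge0$. As
$T\le T'\le T+n$, we obtain $\E\Gamma_T\ge cT-n$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:one}}
By \eqref{eq:Z}, $\limsup_TV_T(s)/T\le f(0)$. Lemma~\ref{lem:stop} therefore gives
\[
f(\beta)-f(0)\le A\,[f(\kappa\beta)-f(\beta)]
\qquad\text{for }0<\kappa\beta\le\beta_0 .
\]
Equivalently, $f(\beta)-f(0)\le\frac A{A+1}[f(\kappa\beta)-f(0)]$. Iterating,
\[
f(\beta_0\kappa^{-j})-f(0)\le e^{-j/(A+1)}\qquad(j\ge0).
\]
Choose $\Delta=\epsilon/(2A)$, $j=\lceil(A+1)\log(1/\Delta)\rceil$ and
$\beta=\beta_0\kappa^{-j-1}$. Then $f(\kappa\beta)-f(\beta)\le\Delta$. By
Lemma~\ref{lem:stop} and \eqref{eq:Z},
\[
G(n)\le\frac{\epsilon n}2+\frac{\log\kappa+2/\Delta}{\beta}\qquad\text{for all }n.
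\]
Since $A=O(S\log S)$, we have $1/\beta\le\tau(S/\epsilon)^{CS\log^2S}$, and the
proposition follows. \hfill$\square$

\subsection{Removing the Hitting Time Assumption}
Every chain has a time scale, bounded independently of $P$, on which it behaves
like a union of closed classes.

\begin{lemma}\label{lem:centers}
Let $W$ and $1/\epsilon$ be positive integers. For every $P$ there are a nonempty
set $\mathcal C\subseteq\mathcal S$ and an integer
$1\le\tau\le(2W/\epsilon)^{S-1}$ such that
\begin{itemize}
\item[(i)] $\E_sH_{\mathcal C}\le\tau$ for all $s\in\mathcal S$;
\item[(ii)] $\Pr_x(H_{\mathcal C\setminus\{x\}}\le W\tau)\le\epsilon$ for all
$x\in\mathcal C$.
\end{itemize}
\end{lemma}
\begin{proof}
Start with $\mathcal C=\mathcal S$ and $\tau=1$, so that (i) holds. Suppose that
(ii) fails at $x$. Then $\mathcal C\setminus\{x\}$ is nonempty. Call an attempt a
wait for $\mathcal C$ followed by $W\tau$ further steps. From any state, an attempt
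has expected length at most $2W\tau$ and visits $\mathcal C\setminus\{x\}$ with
probability at least $\epsilon$. So (i) holds for $\mathcal C\setminus\{x\}$ with
$2W\tau/\epsilon$ in place of $\tau$. This removal can occur at most $S-1$ times.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:price}]
It suffices to prove $G(n')\le9\epsilon n'$ in the stated range when
$1/\epsilon\ge2$ is an integer. By Proposition~\ref{prop:one} there is an integer
$\Lambda\le(S/\epsilon)^{CS\log^2S}$ such that, for every $\tau$, we have
$G(\Lambda\tau)\le\epsilon\Lambda\tau$ in each model where some state has all
expected hitting times at most $2\tau$. Let $J=2S^2/\epsilon^2$ and $W=J\Lambda$.
Take $\mathcal C$ and $\tau$ from Lemma~\ref{lem:centers}, and set
$n=\Lambda\tau$ and $T=Jn=W\tau$. Note that $\tau\le n\le\epsilon T$.

For $x\in\mathcal C$, define $P^{(x)}$ by making every state of
$\mathcal C\setminus\{x\}$ jump to $x$ and leaving the other rows of $P$
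unchanged. Write $V^{(x)}$ for optimal values in $(P^{(x)},Q)$. In this model $x$
has expected hitting times at most $\tau+1$. So there is an $n$-step policy
$\pi_x$ that is $2\epsilon n$-optimal in it from every state. By (ii), the two
chains started at $x$ can be coupled to agree for $T$ steps with probability at
least $1-\epsilon$.

Our policy plays $J$ blocks of length $n$ and selects one of the $\pi_x$ for each
block using Exp3 \cite{Auer}. For any fixed table of rewards in $[0,1]$ with $J$
rounds and at most $S$ arms, Exp3 has expected regret at most $\sqrt{2JS\log S}$
\cite[Theorem 3.1]{BCB}. Since actions do not move the chain, we can generate in
advance the state path and the reward $Y_{i,x}$ that each $\pi_x$ would earn in
each block $i$. Let $H=H_{\mathcal C}$ and $X=s_{1+H}$. From any initial state
$s$, our policy earns at least
\begin{equation}\label{eq:exp3}
\E\max_{x\in\mathcal C}\sum_iY_{i,x}-\epsilon T
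\ \ge\ \E\sum_iY_{i,X}-\epsilon T.
\end{equation}

Condition on $H=h$ and $X=x$, and imagine that $\pi_x$ is repeated forever. The
window $\{h+1,\dots,h+T\}$ starts in state $x$, and all but at most $n$ of its
steps lie in complete blocks. If the chain followed $P^{(x)}$ in this window,
Lemma~\ref{lem:sub} would show that the expected reward there is at least
$V_T^{(x)}(x)-n-2\epsilon T$. Returning to $P$ costs at most $\epsilon T$, and
moving the window back to $\{1,\dots,T\}$ costs at most $h$. Hence
\[
\E\sum_iY_{i,X}\ge\E V_T^{(X)}(X)-n-3\epsilon T-\tau .
\]
Under the same conditioning, any policy earns at most
$h+V_T(x)\le h+V_T^{(x)}(x)+\epsilon T$. Thus
$V_T(s)\le\tau+\E V_T^{(X)}(X)+\epsilon T$. Together with \eqref{eq:exp3}, these
bounds give $G(T)\le2\tau+n+5\epsilon T\le8\epsilon T$.

By Lemma~\ref{lem:sub}, $G(n')\le9\epsilon n'$ for all $n'\ge T/\epsilon$.
Finally, $T/\epsilon\le(2W/\epsilon)^S\le(S/\epsilon)^{CS^2\log^2S}$.
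\end{proof}

\section{Proof of Theorem \ref{thm:upper}}
We show that $R(T)\le13\epsilon T$ whenever
\begin{equation}\label{eq:B}
B\ge\max\{9|\mathcal W|^2/(\epsilon\delta)^2,\ \lambda/\epsilon\}.
\end{equation}
The regret has three sources:
\begin{itemize}
\item restarting in each block, with a policy from the finite set $\Pi$;
\item not knowing which policy in $\Pi$ is best;
\item exploration and errors of estimation.
\end{itemize}
Let $\bar s_i$ be the first state of block $i$, and let
$g_i(\pi)=V_L^\pi(\bar s_i)/L\in[0,1]$.

\subsection{Regret Caused by Restarts}
Consider a model in the net that approximates $(P,Q)$. Under any policy, the laws
of $L$-step trajectories in the two models are within $2\epsilon$ in total
variation. The policy $\pi^*\in\Pi$ chosen for that model therefore satisfies
$V_L^{\pi^*}\ge V_L-6\epsilon L$ in the true model. By Lemma~\ref{lem:sub}, and
since \eqref{eq:B} implies $L\le\epsilon T$,
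\begin{equation}\label{eq:r1}
V_T(\nu)\le L+\E\sum_iV_L(\bar s_i)\le L\,\E\sum_ig_i(\pi^*)+7\epsilon T .
\end{equation}

\subsection{Regret Caused by the Choice of a Policy}
Let $\mu_i(s)=|\{k<i:\bar s_k=s\}|/B$, and define the ideal weights
\[
p_i(\pi)\propto\exp\big(\lambda V_L^\pi(\mu_i)/L\big)
=\exp\Big(\frac\lambda B\sum_{k<i}g_k(\pi)\Big).
\]
On every sequence of $B$ gain vectors with entries in $[0,1]$, exponential weights
with rate $\eta$ have regret at most $\eta^{-1}\log|\Pi|+\eta B/8$
\cite[Theorem 2.2]{CBL}. With $\eta=\lambda/B$ and \eqref{eq:B}, this gives
\begin{equation}\label{eq:r2}
\sum_ig_i(\pi^*)\le\sum_i\langle p_i,g_i\rangle+2\epsilon B .
\end{equation}

\subsection{Regret Caused by Exploration and Estimation}
By \eqref{eq:stat}, at the start of block $i$ the error
$\hat m(w)-\mu_iM_w\one$ is a sum of martingale differences, each with second
moment at most $|\mathcal W|/(\epsilon B^2)$. By Chebyshev's inequality, the union
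bound and \eqref{eq:B}, all these errors are at most $\delta/3$ with probability
at least $1-\epsilon$.

On this event the selected triple has a moment vector within $2\delta/3$ of
$\hat m$, and hence within $\delta$ of that of $(P,Q,\mu_i)$. By
Lemma~\ref{lem:words}, the exponents that define $\hat p_i$ and $p_i$ differ by at
most $\lambda\zeta=\epsilon$. So $\hat p_i\ge e^{-2\epsilon}p_i$.

Given the past and $\bar s_i$, block $i$ has expected reward at least
$(1-\epsilon)L\langle\hat p_i,g_i\rangle$. Its unconditional expected reward is
therefore at least $L(\E\langle p_i,g_i\rangle-4\epsilon)$. Summing over $i$ and
using \eqref{eq:r1} and \eqref{eq:r2} gives $R(T)\le13\epsilon T$.

It remains to choose $\epsilon$. We have $|\mathcal W|\le2D^\ell$,
$1/\delta\le(SDL/\epsilon)^{CS}$ and $L\le(S/\epsilon)^{CS^2\log^2S}$. So
\eqref{eq:B} holds once $T\ge D^{CS^2}(S/\epsilon)^{CS^3\log^2S}$. For $C_2$ large
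enough, this is implied by $T\ge(SD^{1/S}/\epsilon)^{1/\gamma}$. Take
$\epsilon=SD^{1/S}T^{-\gamma}$. If this number exceeds $1/2$, then every policy
satisfies the theorem, since $R(T)\le T$. \hfill$\square$

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}
The construction has $m$ time scales. To find out whether it is missing reward on
scale $j$, the player must give up its position on scale $j-1$, and it takes a
long time to learn whether that position has been regained. The cost of exploring
is thereby multiplied at each scale.

\subsection{The Models}
Given a large $T$, let $1/\epsilon=\lfloor(T/(2m^2))^{1/m}\rfloor\ge6$ and
$K=\epsilon^{-m}$. For $1\le j\le m$ put
\[
\tau_j=\epsilon^{-(j-1)},\qquad p_j=\frac{1}{Z\tau_j},\qquad
Z=\sum_{j=1}^m\frac1{\tau_j}\in[1,6/5].
\]

\textit{The chain.} An auxiliary chain $(\omega_t)$ has a hub and $2m$ other
states. After one step at the hub it begins a \emph{spell}. The spell has type $j$
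with probability $p_j$. Independently, it is \emph{live} with probability
$\epsilon$ and \emph{dead} otherwise. During a spell of type $j$ the chain returns
to the hub with probability $1/\tau_j$ at each step. The length of the spell is
thus geometric with mean $\tau_j$.

By Behrend's theorem \cite{Behrend}, for some $n=m^{1+o(1)}$ the interval $(n,2n]$
contains $2m$ distinct integers with no three in arithmetic progression. Index
them as $c(h,x)$, where $h\in\{1,2\}$ is a \emph{side} and $x\in\{0,\dots,m-1\}$
is a \emph{level}. Let $q=8n+1$, and let $z_1,z_2,\dots$ be uniform on
$\mathbb Z_q$, independent of each other and of $(\omega_t)$. The hidden state is
$s_t=(\omega_t,z_t,z_{t+1})$. This chain is irreducible and aperiodic, with
$(2m+1)q^2=m^{3+o(1)}$ states. We start it in stationarity. A spell in progress at
time one is called spell $0$, and the later ones are spells $1,2,\dots$.

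\textit{The rewards.} The two models are indexed by a side $h^*$. An arm is a pair
$(h_t,v_t)\in\{1,2\}\times\mathbb Z_q$. Its reward is generated as follows.
\begin{enumerate}
\item If $v_t-z_t=\pm c(h_t,x)$ for some $x$, set $x_t=x$. Otherwise draw the
level $x_t$ uniformly.
\item Form the \emph{token} $v_t'=z_{t+1}+\xi_t\,c(h_t,x_t)\bmod q$, where $\xi_t$
is a fresh uniform sign.
\item The player \emph{qualifies} for a type $j<m$ if $x_t\ge j$, and for type $m$
if $h_t=h^*$. The \emph{payoff} $e_t$ is $1$ if a live spell is in progress and
the player qualifies for its type. Otherwise $e_t=0$.
\item With $j_t$ the current type, and $j_t=0$ at the hub, the reward is
\[
r_t=\frac{e_t}2+\frac{qj_t+v_t'}{2q(m+1)}.
\]
\end{enumerate}
Observing $r_t$ is the same as observing $(e_t,j_t,v_t')$. The level is not
observed.

\subsection{Reduction to a Game of Staying and Moving}
Each token is the fresh uniform variable $z_{t+1}$ plus a quantity that does not
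depend on $z_{t+1},z_{t+2},\dots$. So under every policy the tokens are i.i.d.\
uniform, and they are independent of $(\omega_t)$, $z_1$, the signs, the uniform
level draws and the private randomness. We may regard them as part of the private
randomness. Writing $d_t=v_t-v_{t-1}'$, we have
\[
v_t-z_t=d_t+\xi_{t-1}\,c(h_{t-1},x_{t-1}),
\]
and after this change of variables $\xi_{t-1}$ enters nowhere else. We say that
the player \emph{stays} at time $t\ge2$ if $d_t=0$ and $h_t=h_{t-1}$, and that it
\emph{moves} otherwise.

\begin{lemma}\label{lem:move}
Staying preserves the level. After a move, each level has conditional probability
at least $1/(2m)$, given $(\omega_t)$, the private randomness and the earlier
levels.
\end{lemma}
\begin{proof}
Call the $4m$ integers $\pm c(h,x)$ codewords. They are distinct modulo $q$, which
gives the first claim. If $d_t=0$ and the side changes, the level is redrawn. Now
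let $d_t\ne0$ and $c=c(h_{t-1},x_{t-1})$. Suppose that $d_t+c\equiv y$ and
$d_t-c\equiv-y'$ for codewords $y,y'$. Then $y+y'-2c$ is a multiple of $q$ in
$[-8n,2n]$, so $y+y'=2c$. This forces $y,y'>0$, and hence $y=y'=c$, contradicting
$d_t\ne0$. So the level is redrawn for at least one value of $\xi_{t-1}$.
\end{proof}

This use of a random sign to detect shifts is a simple algebraic manipulation
detection code, in the spirit of \cite{AMD}.

Define the \emph{loss} as the number of steps of live spells at which $e_t=0$. The
expected total reward is a constant, independent of the policy, minus half the
expected loss.

\subsection{The Loss of a Player Who Knows the Model}
Such a player can always use side $h^*$ and move at each step until it first
receives a payoff in a spell of type $m-1$. Its level is then $m-1$. It stays from
then on and has no further loss. By Lemma~\ref{lem:move}, each spell $k\ge1$ ends
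the search with conditional probability at least
$\epsilon p_{m-1}/(2m)\ge1/(4m\tau_m)$. The expected live time of such a spell is
at most $\epsilon m$, and that of spell $0$ is at most $\epsilon\tau_m$. By Wald's
identity and $\tau_m=\epsilon K$, the expected loss is at most
\begin{equation}\label{eq:oracle}
\epsilon\tau_m+4m^2\epsilon\tau_m\le5m^2\epsilon^2K .
\end{equation}

\subsection{The Loss of a Learner}
Let $h^*$ be uniform, and fix any policy, continued arbitrarily after time $T$.
Let $\mathcal L$ be its expected loss in spells $1,\dots,mK$. Let $u_{j,k}$ be the
probability that the player does not qualify for type $j$ at the first step of
spell $k$. Let $E_k$ be the event that it moves at some later step of spell $k$.
Put
\[
\alpha_{j,k}=\Pr(E_k\mid\text{spell $k$ is dead and of type }j),\qquad
U_j=\sum_{k=1}^{(m-j+1)K}u_{j,k},\qquad A_j=\sum_{k=1}^{(m-j+1)K}\alpha_{j,k}.
\]
Spells of type $1$ last one step, so $A_1=0$.

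\begin{lemma}\label{lem:three}
The following inequalities hold.
\begin{itemize}
\item[(a)] $U_j\le A_j+2\mathcal L/\epsilon$ for $1\le j\le m$.
\item[(b)] $A_j\le256m\,U_{j-1}$ for $2\le j\le m$.
\item[(c)] $U_m\ge K/10$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $\zeta\in\{1,2,\dots,\infty\}$ be the number of steps, counting the first
step of spell $k$, that the player would play before its next move if it kept
observing type $j$ and payoff $0$. The side and level at the first step, together
with $\zeta$, are independent of the type, status and length of spell $k$. Let $l$
be an independent geometric variable with mean $\tau_j$. Then
$\alpha_{j,k}=\Pr(l>\zeta)$.

A player who does not qualify sees only zero payoffs until it moves. In a live
spell of type $j$ and length $l$, it therefore loses at least $\min(l,\zeta)$. The
geometric distribution satisfies
$\E[\min(l,\zeta)\mid\zeta]=\tau_j\Pr(l\le\zeta\mid\zeta)$. So the expected loss
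in spell $k$ is at least $\epsilon p_j\tau_j(u_{j,k}-\alpha_{j,k})^+$. Sum over
$k$ and use $p_j\tau_j\ge1/2$.

(b) Call a spell \emph{exceptional} if its type is at least $j$, or if it is live
and of type $j-1$. This has probability at most $3/\tau_j\le1/2$. For
$k<k'\le k+\tau_j$, let $F_{k,k'}$ be the event that spell $k$ is dead and of type
$j$, and that no spell strictly between $k$ and $k'$ is exceptional. Later spells
are independent of $E_k$ and of spell $k$. Hence
\begin{equation}\label{eq:F}
\Pr(E_k\cap F_{k,k'})\ge(1-\epsilon)p_j\,\alpha_{j,k}\,(1-3/\tau_j)^{\tau_j}
\ge\frac{\alpha_{j,k}}{128\tau_j}.
\end{equation}

Let $t'$ be the first step of spell $k'$. We claim that
\begin{equation}\label{eq:exch}
\Pr(E_k\cap F_{k,k'},\ x_{t'}\le j-2)\ge\frac1{2m}\Pr(E_k\cap F_{k,k'}).
\end{equation}
Condition on $h^*$ and on a path $(\omega_t)$ in $F_{k,k'}$. From the start of
spell $k$ to time $t'-1$, all live spells have type at most $j-2$. So all levels
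$x\ge j-2$ receive the same payoffs in this period.

For $t\le t'$, let $B_t$ be the event that the player moves at time $t$ and that a
move of the kind required by $E_k$ has occurred at or before $t$. Then $E_k$ is
the disjoint union of the events $B_t\cap\{\text{no move in }(t,t']\}$. The event
$B_t$ is determined before $x_t$ is drawn. Condition on the history up to that
point. The probability of no move in $(t,t']$, given $x_t=x$, is the same for all
$x\ge j-2$. By Lemma~\ref{lem:move}, the level $j-2$ has probability at least
$1/(2m)$. Thus the levels $x\le j-2$ carry at least a fraction $1/(2m)$ of the
probability of making no further move, and in that case $x_{t'}=x_t$. Summing over
$t$ proves \eqref{eq:exch}.

For fixed $k'$ the events $F_{k,k'}$ are disjoint. Also, $x_{t'}\le j-2$ means
that the player does not qualify for type $j-1$. By \eqref{eq:F} and
\eqref{eq:exch},
\[
u_{j-1,k'}\ge\frac1{256m\tau_j}\sum_{k\ge1:\ k<k'\le k+\tau_j}\alpha_{j,k}.
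\]
Sum over $k'\le(m-j+2)K$. Since $\tau_j\le K$, each term of $A_j$ appears $\tau_j$
times.

(c) With probability at least $(1-\epsilon)(1-1/K)^K\ge1/5$, none of the spells
$0,\dots,K$ is live and of type $m$. Given this event, the play up to the end of
spell $K$ is independent of $h^*$. So $u_{m,k}\ge1/10$ for $k\le K$.
\end{proof}

Lemma~\ref{lem:three} and $A_1=0$ give
$K/10\le U_m\le(256m)^m\cdot2\mathcal L/\epsilon$, that is,
\begin{equation}\label{eq:learner}
\mathcal L\ge\frac{\epsilon K}{20(256m)^m}.
\end{equation}

It remains to discard the loss after time $T$. Let $T'$ be the time at which spell
$mK$ ends. The length of a spell $k\ge1$ has mean at most $m$ and second moment at
most $2\sum_jp_j\tau_j^2\le4\epsilon K$. For spell $0$ the corresponding bounds are
$\epsilon K$ and $2\epsilon^2K^2$. Thus $\E T'\le2m^2K\le T$ and
$\operatorname{Var}T'\le5m\epsilon K^2$. Spells are live independently of all types
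and lengths. So the part of $\mathcal L$ incurred after time $T$ is at most
\[
\epsilon\,\E(T'-T)^+\le\sqrt{5m\epsilon}\;\epsilon K .
\]
For fixed $m$ and $T\to\infty$, both this bound and \eqref{eq:oracle} are
$o(\epsilon K)$. By \eqref{eq:learner}, the average of $R^-(T)$ over the two
models is at least a positive constant, depending on $m$, times
$\epsilon K=\epsilon^{-(m-1)}$. The latter has order $T^{1-1/m}$.
\hfill$\square$

\section{Extensions and Further Discussion}
\subsection{The Long-Run Average Reward}
Let $\rho(\nu)=\sup_\pi\liminf_TV_T^\pi(\nu)/T$, and let
$\bar\nu=\lim_TT^{-1}\sum_{t<T}\nu P^t$. Cut time into blocks of length $n$ after
a uniformly random offset in $\{0,\dots,n-1\}$. The average law of the first
states of the blocks tends to $\bar\nu$. The two estimates in the proof of
Lemma~\ref{lem:sub} then give
\[
0\le V_n(\bar\nu)/n-\rho(\nu)\le G(n)/n .
\]
By Theorem~\ref{thm:price}, the long-run value of a finite hidden Markov bandit
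with rational parameters can be computed to any accuracy by solving a problem with
an explicit finite horizon. For general POMDPs this is impossible \cite{MHC}. The
first inequality also shows that, from a stationary start,
Theorem~\ref{thm:upper} bounds the average-reward regret
$T\rho(\nu)-\E\Gamma_T$.

\subsection{The Role of Side Information}
The models of Theorem~\ref{thm:lower} have the form \eqref{eq:linear} with $N=1$,
$\mathcal A=[0,1]$, no noise, and a known finite set of possible values of $\bth$.
Indeed, a choice $a_t<1$ gives neither more reward nor more information than
$a_t=1$. These models lack the disjoint supports of \cite{YLS}, and their hitting
times grow with $T$. If $h^*$ is made a constant component of the state, they
become a single known model with $G(T)\ge c_mT^{1-1/m}$. So the exponent of
$1/\epsilon$ in Theorem~\ref{thm:price} must also grow as a power of $S$.

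Neither of the two structural features that we use can be dropped. If actions move
the chain, one wrong action can lead to an absorbing state with no reward. If
rewards are not observed, a constant hidden state can determine the better of two
arms and never be revealed. In both cases the minimax regret is linear.

\subsection{Limitations}
We have not determined the power of $S$ in \eqref{eq:exponent}. The lower bound is
a minimax statement for discrete rewards. It does not rule out better rates for a
fixed model, or for Gaussian noise of fixed variance. Under the assumptions of
\cite{YLS} or \cite{RussoB}, the rates proved there are much better than ours.
Finally, Algorithm~\ref{alg} enumerates a net of models and is not computationally
efficient.

\section{Conclusion}
A restless hidden Markov bandit can be learned at a polynomial rate without
recovering its states, identifying its parameters or waiting for its chain to mix.
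The number of hidden states alone guarantees an exponent below one, and the best
such exponent is $1-S^{-\Theta(1)}$. The rates $\sqrt T$ and $T^{2/3}$ of earlier
work therefore cannot hold without restrictions on the model.

\appendices
\section{Proof of Lemma \ref{lem:words}}\label{app:words}
Place the two models side by side as one model on $d=2S$ states, so that $P$ and
the $M_j$ are block diagonal. Let $x=(\mu,-\mu')$, a row vector, and let
$v_w=M_w\one$. Each row of $M_j$ has $\ell_1$ norm at most one. Hence
$\|v_w\|_\infty\le1$ and $M_jM_j^\top\preceq dI$. By hypothesis,
$|xv_w|\le\delta$ for $|w|\le\ell=d(2d+3)$. Set $\chi=(5Ld^2D^2/\zeta)^2$, so that
$\delta=\chi^{-(d+1)}$. We construct a nearly invariant subspace that nearly
contains $x$ and nearly annihilates $\one$.

\textit{Part A: The subspace.} For $k\le\ell$ define
\[
\Sigma_k=\delta^2I+\frac12\sum_{|w|\le k}(2D)^{-|w|}v_wv_w^\top .
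\]
These matrices increase with $k$. The weights in the sum add up to at most one, so
\[
\delta^2I\preceq\Sigma_k\preceq(d+1)I,\qquad x\Sigma_kx^\top\le3\delta^2,\qquad
\one\one^\top\preceq2\Sigma_k .
\]
Since $M_jv_w=v_{jw}$, we also have
$M_j\Sigma_kM_j^\top\preceq2Dd\,\Sigma_{k+1}$ for $k<\ell$.

We have $\det\Sigma_\ell/\det\Sigma_0\le((d+1)/\delta^2)^d\le\chi^\ell$. So some
$k<\ell$ satisfies $\det\Sigma_{k+1}\le\chi\det\Sigma_k$. As
$\Sigma_{k+1}\succeq\Sigma_k$, this implies $\Sigma_{k+1}\preceq\chi\Sigma_k$.
Write $\Sigma=\Sigma_k$.

One of the $d+1$ intervals $(\chi^{-2i-2},\chi^{-2i}]$, $0\le i\le d$, contains no
eigenvalue of $\Sigma$. Call it $(\theta\chi^{-2},\theta]$. Let $\mathcal N$ be
the space of row vectors spanned by the eigenvectors with eigenvalue at most
$\theta\chi^{-2}$. Let $z^\perp$ be the component of $z$ orthogonal to
$\mathcal N$. Then $\|z^\perp\|_2^2\le z\Sigma z^\top/\theta$ for every $z$. In
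particular, $\|x^\perp\|_2\le\sqrt3/\chi$. If $z\in\mathcal N$ and $\|z\|_1\le1$,
then $z\Sigma z^\top\le\theta\chi^{-2}$, and therefore
\begin{equation}\label{eq:inv}
|z\one|\le\sqrt2/\chi,\qquad \|(zM_j)^\perp\|_2\le\sqrt{2Dd/\chi}.
\end{equation}

\textit{Part B: Arbitrary actions.} Fix $u$. Let $q(y|s,u)$ be the densities of
the $d$ observation laws with respect to their sum, and write $dy$ for that
measure. Put $M(u,y)=\operatorname{diag}(q(y|\cdot,u))P$. Then
$\int\|zM(u,y)\|_1\,dy\le\|z\|_1$.

Let $z\in\mathcal N$ with $\|z\|_1\le1$, and let $e$ be a unit column vector
orthogonal to $\mathcal N$. Apply (A2) to
$\phi(y)=\operatorname{sign}(zM(u,y)e)$. By \eqref{eq:inv},
\[
\int|zM(u,y)e|\,dy=\sum_jc_j\,zM_je\le D\sqrt{2Dd/\chi}.
\]
Sum over an orthonormal basis of $\mathcal N^\perp$, and use $\|e\|_1\le\sqrt d$
and $D\ge2$. This gives
\begin{equation}\label{eq:leak}
\int\|(zM(u,y))^\perp\|_1\,dy\le d^2D^2/\sqrt\chi .
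\end{equation}

\textit{Part C: Arbitrary policies.} Define
$\Phi_n(z)=\sup|\sum_sz(s)\E_s^\pi F|$, where the supremum is over deterministic
policies $\pi$ and functions $F$ of the first $n$ actions and observations with
$|F|\le1$. This is a seminorm, and it is at most $\|z\|_1$. We have
$\Phi_0(z)=|z\one|$. Conditioning on the first observation gives
\[
\Phi_{n+1}(z)\le\sup_u\int\Phi_n(zM(u,y))\,dy .
\]
Let $a_n\le1$ be the maximum of $\Phi_n$ on $\{z\in\mathcal N:\|z\|_1\le1\}$. For
every $z$,
\[
\Phi_n(z)\le a_n\|z-z^\perp\|_1+\|z^\perp\|_1\le a_n\|z\|_1+2\|z^\perp\|_1 .
\]
By \eqref{eq:inv} and \eqref{eq:leak}, $a_0\le\sqrt2/\chi$ and
$a_{n+1}\le a_n+2d^2D^2/\sqrt\chi$. Consequently,
\[
\Phi_L(x)\le2a_L+2\sqrt{3d}/\chi\le5Ld^2D^2/\sqrt\chi=\zeta .
\]
Taking $F=\Gamma_L/L$ proves the lemma for deterministic policies. Averaging over
the private randomness proves it for all policies. \hfill$\square$

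\section{Proof of Corollary \ref{cor:linear}}\label{app:linear}
Let $n=2Sk_\theta$. We show that the family has size at most
$D=(2|\mathcal B|NSk_\theta/\sigma)^{Cn}$, rounded up.

\textit{Condition (A1).} The support points lie in the unit ball of the norm
$\max_{\ba\in\mathcal A}|\langle\ba,\cdot\rangle|$. This ball has a
$\sigma\delta$-net with at most $(3/(\sigma\delta))^N$ points. Shifting a Gaussian
mean by $\sigma\delta$ changes the law by at most $\delta/2$ in total variation.
Rounding the weights of the points as well gives a $\delta$-net with at most
$(3k_\theta/(\sigma\delta))^{|\mathcal B|Sk_\theta(N+1)}$ kernels.

\textit{Condition (A2).} Fix two kernels, an action $(b,\ba)$ and $\phi$ with
$|\phi|\le1$. Let $g(x)=\E\phi(x+\eta)$, where $\eta\sim\mathcal N(0,\sigma^2)$.
Differentiating the Gaussian density gives $|g^{(j)}|\le\sqrt{j!}\,\sigma^{-j}$.
So the divided differences of $g$ of order $j$ are at most $\sigma^{-j}$ in
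absolute value.

In the two kernels together, $\langle\ba,\bth(b,s)\rangle$ takes at most $n$
values, all in $[-1,1]$. Newton interpolation of $g$ at these values gives
coefficients $\alpha_j$ with $\sum_j|\alpha_j|\le(2/\sigma)^n$ such that, for both
kernels and all $s$,
\begin{equation}\label{eq:interp}
Q(\phi|s,(b,\ba))=\sum_{j=0}^{n-1}\alpha_j\,
\E\big[\langle\ba,\bth(b,s)\rangle^j\big].
\end{equation}

Let $\bv_0,\dots,\bv_N$ be the vertices of a simplex of maximal volume in
$\mathcal A$, as in the barycentric spanners of \cite{AK}. The barycentric
coordinates of $\ba$ lie in $[-1,1]$. Hence $\langle\ba,\bth\rangle^j$ is a linear
combination of products $\prod_{l=1}^j\langle\bv_{i_l},\bth\rangle$, with
coefficients of $\ell_1$ norm at most $(N+1)^j$. For $j\ge1$, polarization gives
\[
\prod_{l=1}^j\langle\bv_{i_l},\bth\rangle=\frac1{j!}
\sum_{\emptyset\ne I\subseteq\{1,\dots,j\}}(-1)^{j-|I|}\,|I|^j\,
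\langle\bar\bv_I,\bth\rangle^j,\qquad
\bar\bv_I=\frac1{|I|}\sum_{l\in I}\bv_{i_l}.
\]
These coefficients have $\ell_1$ norm at most $(2e)^j$, and
$\bar\bv_I\in\mathcal A$ by convexity.

Let $\psi_j(y)=\E(y+\mathrm i\eta')^j$ be the Hermite polynomial, where $\eta'$ is
an independent copy of $\eta$. Then $\E\psi_j(x+\eta)=x^j$. For $|x|\le1$ and
$j<n$, the $L^2$ norm of $\psi_j(x+\eta)$ is at most
$(1+2\sqrt{2j})^j\le(4n)^n$. As probes we take the functions $\psi_j/(4n)^n$,
$j<n$, at the actions $(b,\bar\bv)$, where $\bar\bv$ is an average of at most $n$
vertices of the simplex, with repetitions allowed. There are at most
$|\mathcal B|n(N+2)^n$ probes. By \eqref{eq:interp} they satisfy (A2), with
coefficients of $\ell_1$ norm at most $(16en(N+1)/\sigma)^n\le D$.

\textit{Unbounded rewards.} Keep $y_t$ as the observation. Define $r_t$ by clipping
$y_t$ to $[-\bar y,\bar y]$, with $\bar y=1+\sqrt{2\log T}$, and rescaling to
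$[0,1]$. Under any policy, clipping changes the expected total reward by at most
$T\,\E(|\eta|-\sqrt{2\log T})^+\le1$. The regret for the rewards $y_t$ is therefore
at most $2\bar yR(T)+2$, and Theorem~\ref{thm:upper} completes the proof.
\hfill$\square$

\end{document}
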